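# On the limits of high dimensional one-sample tests based on interpoint distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-sample tests based on interpoint distances are known to be consistent for a fixed sample size when the dimension $d$ grows and the signal per variable stays away from zero. We determine how fast this signal may vanish when the variables are independent, symmetric and unimodal. The signal is measured by the squared Hellinger distance between a variable and its negative, and tests must keep their level under symmetry about the origin. If the variables share a law that is known up to sign, the best test needs a signal of order $d^{-1/2}$. We construct unimodal laws for which the sign-flip test needs order $d^{-5/16}$, whichever permutation invariant and coordinatewise monotone distance it uses, and we show that this is the worst case. If the variables have unknown scales, the minimax order over all tests is $d^{-5/16}$ for log-concave marginals and $d^{-1/4}$ for unimodal marginals. The scale invariant statistic of Saha, Sarkar and Ghosh attains both orders with explicit transformations that depend at most on $d$.

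**Keywords** HDLSS data, Hellinger distance, log-concavity, minimax lower bound, monotone coupling, scale invariance.

## 1 Introduction

Let $\mathbf X_1,\ldots,\mathbf X_n$ be a random sample from the law of $\mathbf X=(X^{(1)},\ldots,X^{(d)})'$, whose density is symmetric about $\boldsymbol\theta$, and consider testing $H_0:\boldsymbol\theta=\mathbf 0$. Chen and Qin (2010) and Wang et al. (2015) gave tests for large $d$ and $n$. Li (2022) studied the high dimension low sample size (HDLSS) regime, in which $n$ is fixed. For standard normal noise and fixed $n$, the critical order of $\|\boldsymbol\theta\|^2/d$ is $d^{-1/2}$ (see Ingster and Suslina (2003)). Saha, Sarkar and Ghosh (2016), referred to as SSG below, compared the distance from $\mathbf X_i$ to $-\mathbf X_j$ with that from $\mathbf X_i$ to $\mathbf X_j$. They proved HDLSS consistency for a large family of distances, with and without standardization, when the average signal per variable does not vanish. They left open how the distance should be chosen. For two samples, Zhu and Shao (2021) and Chakraborty and Zhang (2021) described what a given distance can detect in high dimension.

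To judge a whole family of tests, one should compare its best member with the best test for the noise at hand. For one long univariate sample, such comparisons were made by Kao et al. (2024), Compton and Valiant (2025) and Wang and Gao (2026). In particular, Compton and Valiant showed that the Hellinger benchmark for location can be attained up to logarithms when a symmetric log-concave density is completely unknown. They also showed that this fails for symmetric unimodal densities. These results do not cover many short samples, each with its own scale, which is the situation of Neyman and Scott (1948) and of the scale invariant tests of SSG.

In this article, we make the comparison in the HDLSS regime. Under the alternative, the coordinates are independent and $X^{(q)}-\theta^{(q)}$ has a density $f_q$. It belongs to the class $\mathcal U$ of even densities that are nonincreasing on $(0,\infty)$, or to the subclass $\mathcal L$ of even log-concave densities. The signal in the $q$-th variable is $\tau_q=\tau(f_q,|\theta^{(q)}|)$, where

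$$\tau(f,\delta)=\frac12\int\frac{\{f(x-\delta)-f(x+\delta)\}^2}{f(x-\delta)+f(x+\delta)}\,dx .$$

Up to a factor of 2, this is the squared Hellinger distance between $X^{(q)}$ and $-X^{(q)}$. For standard normal noise it behaves like $\delta^2$ as $\delta\to0$. Table 1 summarizes the results.

*Table 1: Order of the signal per variable that is necessary and sufficient in the worst case over each class. In the first two rows, $f_q=f$ and $|\theta^{(q)}|=\delta$ for all $q$.*

| | Log-concave | Unimodal |
|---|---|---|
| All tests, $f$ and $\delta$ known (Lemma 1) | $d^{-1/2}$ | $d^{-1/2}$ |
| Monotone distance tests, $f$ and $\delta$ known (Theorems 1, 2) | $d^{-1/2}$, up to logarithms | $d^{-5/16}$ |
| All tests, scales unknown (Theorems 3, 4) | $d^{-5/16}$ | $d^{-1/4}$ |

So, where the best test needs $D$ variables, the best distance test may need $D^{8/5}$, and never needs more. Unknown scales have the same price under log-concavity, in contrast with the case of one long sample.

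Section 2 deals with unstandardized distances and Section 3 with scale invariant tests. Section 4 works out the beta family, and Section 5 has some remarks. The proofs are given in the Appendix.

## 2 Tests based on unstandardized distances

Throughout, we fix $n\ge2$, $\alpha\in[2^{1-n},1)$ and $\varepsilon\in(0,1)$. The letters $c$ and $C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $n$ and $\varepsilon$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every density symmetric about $\mathbf 0$.

Let $\rho(\mathbf x)$ be a symmetric, nondecreasing function of $|x^{(1)}|,\ldots,|x^{(d)}|$, and put

$$T=\sum_{i<j}W_{ij},\qquad W_{ij}=\rho(\mathbf X_i+\mathbf X_j)-\rho(\mathbf X_i-\mathbf X_j).$$

This covers all $\ell_p$ distances and all the functions $h\{d^{-1}\sum_q\varphi(|x^{(q)}|)\}$, with $h$ and $\varphi$ increasing, that SSG considered. We write $T_\varphi$ when $\rho(\mathbf x)=\sum_q\varphi(|x^{(q)}|)$.

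For $\mathbf e\in\{-1,1\}^n$, let $T^{\mathbf e}$ be the statistic computed from $e_1\mathbf X_1,\ldots,e_n\mathbf X_n$. The sign-flip test rejects when $2^{-n}\#\{\mathbf e:T^{\mathbf e}\ge T\}\le\alpha$, and it has level $\alpha$. Since

$$T-T^{\mathbf e}=2\sum_{i<j:\ e_i\ne e_j}W_{ij},\tag{1}$$

it rejects whenever all the $W_{ij}$ are positive. This observation underlies the consistency proofs of SSG, and we use it as well.

In this section, $f_q=f$ for all $q$, $\boldsymbol\theta\in\{-\delta,\delta\}^d$ and $\tau=\tau(f,\delta)$. The following benchmark comes from the usual second moment method.

**Lemma 1.** *Let $f\in\mathcal U$. If $\tau\ge Cd^{-1/2}$, some level $\alpha$ test has power at least $1-\varepsilon$ at every $\boldsymbol\theta\in\{-\delta,\delta\}^d$. If $\tau\le cd^{-1/2}$, every level $\alpha$ test has power at most $\alpha+\varepsilon$ at some such $\boldsymbol\theta$.*

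A test based on $T$ has the same power at all these $\boldsymbol\theta$. The next theorem shows what a well chosen distance guarantees.

**Theorem 1.** *(a) If $f\in\mathcal U$ and $\tau\ge Cd^{-5/16}$, there is a $b=b(f,\delta)$ such that the test based on $T_\varphi$ with $\varphi(t)=1-e^{-t/b}$ has power at least $1-\varepsilon$.*

*(b) If $f\in\mathcal L$ and $\tau\ge Cd^{-1/2}(\log 2d)^{3/2}$, the same holds with $\varphi(t)=1\{t>b\}$ for some $b=b(f,\delta)$.*

We prove that the exponent in (a) is sharp in a larger class of tests. For two data sets, write $\mathbf x\preceq\mathbf y$ if, for all $i<j$ and $t\ge0$,

$$\begin{aligned}\#\{q:|x_i^{(q)}+x_j^{(q)}|>t\}&\le\#\{q:|y_i^{(q)}+y_j^{(q)}|>t\},\\ \#\{q:|x_i^{(q)}-x_j^{(q)}|>t\}&\ge\#\{q:|y_i^{(q)}-y_j^{(q)}|>t\}.\end{aligned}\tag{2}$$

Call a test function $\Psi$ *monotone* if $\mathbf x\preceq\mathbf y$ implies $\Psi(\mathbf x)\le\Psi(\mathbf y)$. No $W_{ij}$ decreases in passing from $\mathbf x$ to $\mathbf y$. So, by (1), the sign-flip test is monotone for every $\rho$.

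**Theorem 2.** *For every sufficiently large $d$, there are a bounded, compactly supported $f\in\mathcal U$ and a $\delta>0$ with $\tau\ge cd^{-5/16}$ such that every monotone level $\alpha$ test has power at most $\alpha+\varepsilon$ at every $\boldsymbol\theta\in\{-\delta,\delta\}^d$.*

Here the distance may depend on $f$, $\delta$ and $d$, and it need not satisfy any continuity or moment condition. In the same example, the test of Lemma 1 has power tending to 1.

The density consists of a smooth central bump, a wide low bump, and small jumps at $\pm2$. The jumps carry nearly all the information, because two observations close to a jump tend to have the same sign. A distance registers such a pair as a near tie, and the central bump produces many uninformative near ties. Since no central limit theorem holds uniformly in $\rho$, the proof uses a coupling. With high probability, it moves the data upward in the order (2) to a sample that is nearly indistinguishable from a null sample.

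## 3 Scale invariant tests and their optimality

We now allow $f_q$ and $\theta^{(q)}$ to vary with $q$ and to be unknown. The scale invariant statistic of SSG, with $h(t)=t$, is a positive multiple of

$$\widetilde T_\varphi=\sum_{i<j}\sum_{q=1}^d\left[\varphi\left(\frac{|X_i^{(q)}+X_j^{(q)}|}{s^{(q)}}\right)-\varphi\left(\frac{|X_i^{(q)}-X_j^{(q)}|}{s^{(q)}}\right)\right].$$

They take $s^{(q)}$ to be the semi inter-quartile range of $\pm X_1^{(q)},\ldots,\pm X_n^{(q)}$. We only use that it is a function of $|X_1^{(q)}|,\ldots,|X_n^{(q)}|$ lying between their minimum and maximum. The test is again calibrated by sign flips. Define $p_q=|\Pr(X^{(q)}>0)-1/2|$ and

$$\varphi_b(t)=(1-e^{-t})+b^{-1/2}(1-e^{-t/b}).$$

The first term is one of the functions proposed by SSG. The second gives extra weight to near ties.

**Theorem 3.** *Suppose that the coordinates are independent.*

*(a) Let all $f_q\in\mathcal L$ and $1/d\le b\le1$. The test based on $\widetilde T_{\varphi_b}$ has power at least $1-\varepsilon$ if*

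$$\sum_{q=1}^d\left\{p_q^2+b^{-1/2}\min(1,b/p_q)\,\tau_q^2\right\}\ge C\sqrt d.\tag{3}$$

*For $b=d^{-1/4}$, this condition holds whenever $\min_q\tau_q\ge C'd^{-5/16}$, where $C'=C'(n,\varepsilon)$.*

*(b) Let all $f_q\in\mathcal U$. The test based on $\widetilde T_\varphi$ with $\varphi(t)=\log t$ has power at least $1-\varepsilon$ if $(d^{-1}\sum_q\tau_q^2)^{1/2}\ge Cd^{-1/4}$.*

The statistic in (b) is the limit, as $b\to0$, of the one with $\varphi(t)=\log(1+t/b)$. Although $\varphi$ is unbounded, no moment condition is needed. For normal marginals we have $p_q^2\ge c\tau_q$, so the test in (a) also retains the usual rate $d^{-1/2}$ in that case.

No test can improve either exponent, even if the shape of the noise is known.

**Theorem 4.** *For every sufficiently large $d$, there are pairs $(f,\delta)$ with*

*(a) $f\in\mathcal L$ and $\tau(f,\delta)\ge cd^{-5/16}$,*

*(b) $f\in\mathcal U$ and $\tau(f,\delta)\ge cd^{-1/4}$,*

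*each having the following property. For every level $\alpha$ test, there are nonzero numbers $\sigma_1,\ldots,\sigma_d$ such that the power is at most $\alpha+\varepsilon$ under*

$$X^{(q)}=\sigma_q(\delta+Z^{(q)}),\qquad Z^{(1)},\ldots,Z^{(d)}\ \text{i.i.d. with density } f.\tag{4}$$

Under (4), $\tau_q=\tau(f,\delta)$ for all $q$. The scale invariant tests of SSG have the same power for all choices of the $\sigma_q$. Hence they fail already at $\sigma_1=\cdots=\sigma_d=1$, whatever $h$ and $\varphi$ are.

## 4 Analysis of the beta family

The densities in Theorem 4 depend on $d$, but a polynomial loss also occurs for familiar fixed densities.

**Theorem 5.** *Let $f(x)\propto(1-x^2)^a$ on $(-1,1)$, where $0\le a<1$ and $a\ne1/4$. Put $\nu=\min(3+4a,4)$ and let $0<\delta\le1/4$. The constants here may depend on $a$.*

*(a) We have $\tau(f,\delta)\asymp\delta^{1+a}$. So, with known scales, the critical order of $\delta$ in Lemma 1 is $d^{-1/(2+2a)}$.*

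*(b) If $\delta\le cd^{-1/\nu}$, every level $\alpha$ test has power at most $\alpha+\varepsilon$ under some law (4). If $\delta\ge Cd^{-1/\nu}$, the test based on $\widetilde T_{\varphi_b}$ with $b=d^{-1/\nu}$ has power at least $1-\varepsilon$ under all laws (4).*

For uniform noise, one of the simulation models of SSG, the smallest detectable standardized shift has order $d^{-1/2}$ with known scales and $d^{-1/3}$ with unknown scales. The ratio $\nu/(2+2a)$ of the two exponents is $3/2$ at $a=0$. It tends to the extreme value $8/5$ as $a\to1/4$, and to 1 as $a\to1$.

## 5 Concluding remarks

SSG asked for a data driven choice of the distance function. As far as worst case rates over $\mathcal L$ or over $\mathcal U$ with unknown scales are concerned, Theorems 3 and 4 show that such a choice cannot improve on one explicit function for each class. When the marginal law is known and unimodal, Theorem 2 shows that the reduction to monotone distances itself can lose a power of the dimension.

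Our constants depend on $n$, and we do not treat growing sample sizes. The upper bounds use only pairwise independence of the coordinates, but this is still stronger than the weak dependence allowed by SSG. Theorem 2 does not apply to non-monotone tests, such as those that may arise from selecting a distance using the data. We have not determined the exact logarithmic factor in Theorem 1(b).

## Appendix

For $f\in\mathcal U$ and $\delta\ge0$, write

$$m(x)=\frac{f(x-\delta)+f(x+\delta)}2,\qquad u(x)=\frac{f(x-\delta)-f(x+\delta)}2,\qquad r=\frac um,$$

with $r=0$ where $m=0$. Then $m$ is even, $r$ is odd and $0\le r\le1$ on $(0,\infty)$. If $X$ has density $f(\cdot-\delta)$, then $Y=|X|$ has density $2m$, $E(\operatorname{sgn}X\mid Y)=r(Y)$, and $\tau=\int u^2/m=E\,r(Y)^2$.

We call $(X_1^{(q)},\ldots,X_n^{(q)})$ a *column*. When working with one column, we write it as $(X_1,\ldots,X_n)$ and put $Y_i=|X_i|$. If $\theta^{(q)}=\pm\delta$ with a fair random sign, the column has density

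$$P(x)=Q(x)\sum_{S\subset\{1,\ldots,n\},\ |S|\text{ even}}\ \prod_{i\in S}r(x_i),\qquad Q(x)=\prod_{i=1}^n m(x_i).\tag{5}$$

Since $|r|\le1$,

$$|P-Q|(x)\le2^n\sum_{i<j}|u(x_i)u(x_j)|\prod_{k\ne i,j}m(x_k).\tag{6}$$

The law $Q^d$ of $d$ independent columns with density $Q$ satisfies $H_0$. We use the standard bound, valid for any two laws $R$ and $R_0$,

$$\mathrm{TV}(R^d,R_0^d)\le\left[\exp\{d\chi^2(R,R_0)\}-1\right]^{1/2}.\tag{7}$$

In all our upper bounds, $W_{ij}=\sum_q\operatorname{sgn}(X_i^{(q)}X_j^{(q)})\,\kappa^{(q)}$, where $\kappa^{(q)}\ge0$ is a function of the absolute values in the $q$-th column. For $\widetilde T_\varphi$, it is $\kappa=\varphi\{(Y_i+Y_j)/s\}-\varphi(|Y_i-Y_j|/s)$, and for $T_\varphi$ we put $s=1$. By (1), it suffices to show that $\Pr(W_{ij}\le0)\le\varepsilon/n^2$ for each pair, and we write the argument for the pair $(1,2)$. Negating a column does not affect $W_{12}$, so we may take $\theta^{(q)}\ge0$. For each column, put $\varrho=r(Y_1)r(Y_2)\in[0,1]$.

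**Lemma 2.** *For each column, let $\kappa'$ be a bounded function of the absolute values with $0\le\kappa'\le\kappa$. If $\mu=\sum_qE(\varrho\kappa')>0$, then*

$$\Pr(W_{12}\le0)\le\mu^{-2}\sum_qE\{\varrho\kappa'^2+(1-\varrho)\kappa^2\}.$$

**Proof:** Given the absolute values, $\operatorname{sgn}(X_1X_2)$ has mean $\varrho$. We can generate it by setting it equal to 1 with probability $\varrho$ and tossing a fair coin otherwise. In the first case, replace $\kappa$ by $\kappa'$. This does not increase $W_{12}$. The new summand has mean $E(\varrho\kappa')$ and second moment $E\{\varrho\kappa'^2+(1-\varrho)\kappa^2\}$. Now apply Chebyshev's inequality. $\square$

**Proof of Lemma 1:** Use the sign-flip test with $\kappa'=\kappa=\varrho$. Since $E\varrho^2=\tau^2$, Lemma 2 gives $\Pr(W_{12}\le0)\le1/(d\tau^2)$. Conversely, the products in (5) are orthogonal under $Q$, so $\chi^2(P,Q)\le2^n\tau^2$. Thus (7) bounds the power averaged over $\boldsymbol\theta\in\{-\delta,\delta\}^d$. $\square$

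When $\delta>0$, we may rescale a column so that $\delta=1$. With this normalization, define for integers $j\ge0$

$$\pi_j=\int_j^{j+1}f,\qquad\Delta_j=\pi_j-\pi_{j+1}\ge0,\qquad\|\Delta\|^2=\sum_j\Delta_j^2,\qquad p=\pi_0 .$$

Then $p=\Pr(X>0)-1/2$ and $\pi_j\le1/(2j+2)$. For an interval $I\subset(0,\infty)$ and integers $1\le j<k$, we have

$$E(\varrho;\,Y_1,Y_2\in I)=\Big(2\int_Iu\Big)^2,\qquad 2\int_j^ku=\pi_{j-1}+\pi_j-\pi_{k-1}-\pi_k.\tag{8}$$

In particular, $2\int_j^{j+1}u\ge\Delta_{j-1}$.

**Lemma 3.** *If $f\in\mathcal U$ and $\delta=1$, then $\tau\le15\|\Delta\|$.*

**Proof:** First, $\int_0^2u^2/m\le\int_0^2u=\Delta_0+\Delta_1/2\le\frac32\|\Delta\|$.

For $x\in[k,k+1]$ with $k\ge2$, monotonicity of $f$ gives $2u(x)\le\pi_{k-2}-\pi_{k+2}$. Hence $\int_2^\infty u^2\le4\|\Delta\|^2$, and the set $\{x\ge2:m(x)>\|\Delta\|\}$ contributes at most $4\|\Delta\|$ to $\int u^2/m$.

The rest of $[2,\infty)$ is a half-line. For each $z$ in it,

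$$\int_z^\infty\frac{u^2}m\le\int_z^\infty u=\frac12\int_{z-1}^{z+1}f\le f(z-1)\le2m(z)\le2\|\Delta\|.$$

Adding the three contributions and doubling proves the lemma. $\square$

**Proof of Theorem 1:** Take $\delta=1$. By Lemma 2 with $\kappa'=\kappa$, we have $\Pr(W_{12}\le0)\le1/(d\Lambda)$, where $\Lambda=\{E(\varrho\kappa)\}^2/E\kappa^2$.

(a) Here $\kappa=e^{-|Y_1-Y_2|/b}-e^{-(Y_1+Y_2)/b}$. The law of $Y_1$ gives mass at most $4p$ to any interval of length 1. Therefore $E\kappa^2\le Cbp$ for $b\ge1$. Also, $\kappa\ge e^{-1}-e^{-2}$ when $Y_1,Y_2\in[jb,(j+1)b]$ for some integer $j\ge1$.

Let $L=\lceil\log_2(2/p)\rceil$, and let $\Lambda_*$ be the largest value of $\Lambda$ among $b=2^l$, $0\le l<L$. For $b=1$, (8) and Lemma 3 give $E(\varrho\kappa)\ge c\tau^2$. Hence

$$\Lambda_*\ge c\tau^4/p.$$

For $b=2^l$, the single interval $[b,2b]$ gives $(2\int_b^{2b}u)^4\le C\Lambda_*bp$. Summing over $l$ and using (8),

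$$\frac p2\le p-2^{-L}\le2\int_1^{2^L}u\le C\Lambda_*^{1/4}\sum_{l<L}(2^lp)^{1/4}\le C\Lambda_*^{1/4}.$$

So $\Lambda_*\ge cp^4$. The two bounds give $\Lambda_*^5\ge c(\tau^4/p)^4p^4=c\tau^{16}$, which proves (a).

(b) We first select one threshold at the cost of a logarithm, a device used by Bhatt et al. (2021) and Pensia et al. (2024). Let $G(t)=\Pr(Y>t)$ and define $y_v$ by $G(y_v)=v$ for $0<v<1$. By log-concavity, $r$ is nondecreasing on the interval $\{y>0:m(y)>0\}$. Since $\tau=\int_0^1r(y_v)^2dv$ and $r\le1$, it follows that $\int_{\tau/8}^{1/4}r(y_v)^2dv\ge\tau/8$. Thus there is a $v\in[\tau/8,1/4]$ such that $t=y_v$ satisfies

$$v\,r(t)^2\ge\frac{\tau}{8\log(2/\tau)}.$$

Take $b=2t$, so that $\kappa=1\{|Y_1-Y_2|\le2t<Y_1+Y_2\}$. The function $S(y)=\Pr(X>y)$ is log-concave, $S(0)\ge1/2$, and $S\le G\le2S$ on $[0,\infty)$. Therefore $G(3t)\le2S(t)^3/S(0)^2\le8v^3\le v/2$. The event $Y_1,Y_2\in(t,3t]$ now gives $E(\varrho\kappa)\ge r(t)^2v^2/4$.

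If $Y_1+Y_2>2t$, log-concavity gives $G(Y_1)G(Y_2)\le4S(t)^2\le4v^2$. As $G(Y_1)$ and $G(Y_2)$ are independent uniform variables,

$$E\kappa^2\le4v^2\log\{e/(4v^2)\}\le Cv^2\log(2/\tau).$$

Hence $\Lambda\ge c\tau^2/\log^3(2/\tau)$, which proves (b). $\square$

The proof of Theorem 2 uses a version of the gambler's ruin bound.

**Lemma 4.** *Let $(U_q,V_q)$, $q\le d$, be i.i.d. pairs in $[0,\infty]^2$ whose two entries are never both finite. Suppose that $K>1$ and $\Pr(V_1\le t)\ge K\Pr(U_1\le t)$ for all finite $t$. Then, with probability at least $1-1/K$, we have $\#\{q:V_q\le t\}\ge\#\{q:U_q\le t\}$ for all finite $t$.*

**Proof:** Put $F(t)=\Pr(U_1\le t)$ and $G(t)=\Pr(V_1\le t)/K\ge F(t)$. On $\{U_q<\infty\}$, represent $U_q$ as $F^{-1}(\xi_q)$, with $\xi_q$ uniform on $(0,\Pr(U_1<\infty))$, and replace it by $G^{-1}(\xi_q)\le U_q$. It suffices to prove the claim after this replacement. Now, as measures on $[0,\infty)$, the law of $U_q$ is at most $1/K$ times that of $V_q$.

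Condition on all the values $\min(U_q,V_q)$. Each finite value comes from $U_q$ with probability at most $1/(K+1)$, independently of the others. Inspect these values in increasing order, breaking ties by index, and let $N$ be the running excess of $U$-values over $V$-values. Then $K^N$ is a nonnegative supermartingale starting at 1. It reaches $K$ with probability at most $1/K$. $\square$

**Proof of Theorem 2:** Put $K=2n^2/\varepsilon$. Let $\delta$ be sufficiently small, $\eta=\delta^{1/4}$, $M=1/\eta$ and $g(x)=\frac{15}{16}(1-x^2)_+^2$. Define

$$f(x)=\tfrac12g(x)+(\tfrac12-\eta)M^{-1}g(x/M)+\tfrac\eta4\,1\{|x|\le2\},\qquad J=\{x:\big||x|-2\big|\le\delta\}.$$

On $J$, both $|u|$ and $m$ have order $\eta$. Hence

$$\tau\ge c\eta\delta=c\delta^{5/4}.\tag{9}$$

Also $\int|u|=2\int_0^\delta f\le C\delta$. Off $J$, the uniform component contributes nothing to $u$, and $|u|\le C\delta$. Moreover,

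$$\int_{J^c}u^2/m\le C\delta^2.\tag{10}$$

To see this, apply $(u_1+u_2)^2/(m_1+m_2)\le u_1^2/m_1+u_2^2/m_2$ to the two smooth components, and use $\tau(g,t)\le\int\{\sqrt{g(x-t)}-\sqrt{g(x+t)}\}^2dx\le4t^2\int\{(\sqrt g)'\}^2$.

We transform a column $x\sim P$ in two stages, $x\to x'\to y$, independently for different columns.

*Step 1: removing the information at the jumps.* Let $P'$ be the average of $P$ over all sign changes of the entries that lie in $J$. It is given by (5) with $r1_{J^c}$ in place of $r$. By (10),

$$\chi^2(P',Q)\le C\delta^4.\tag{11}$$

The densities $P$ and $P'$ have the same sum over each orbit of these sign changes. Couple them maximally within each orbit. Then $x'\sim P'$ differs from $x$ only in the signs of entries in $J$. For every set $E$ determined by the absolute values, $\Pr(x\ne x',x\in E)=\frac12\int_E|P-P'|$. From (5),

$$|P-P'|(x)\le2^n\sum_{i\ne j}|u(x_i)|1_J(x_i)\,|u(x_j)|\prod_{k\ne i,j}m(x_k).$$

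Let $\zeta(x)=\min_{k<l}\big||x_k|-|x_l|\big|$. We claim that, for some $C_0=C_0(n)$ and all $t\ge0$,

$$\Pr\{x\ne x',\ \zeta(x)\le t\}\le C_0\left\{\eta^2\delta^2\min(t/\delta,1)+\eta\delta^2\min(t,1)\right\}.\tag{12}$$

Indeed, $|u|1_J$ has total mass at most $C\eta\delta$. An interval of length $2t$ has $m$-mass at most $C\min(t,1)$ and $|u|$-mass at most $C\{\eta\delta\min(t/\delta,1)+\delta\min(t,1)\}$. Integrate the $(i,j)$ term above over $\{\big||x_k|-|x_l|\big|\le t\}$. If $\{k,l\}=\{i,j\}$, integrate first in $x_j$. Otherwise, integrate first in one of $x_k,x_l$ that carries the factor $m$. Summing over the indices gives (12).

For any pair $(k,l)$, this step either preserves or interchanges $|x_k+x_l|$ and $|x_k-x_l|$. If it interchanges them, one of the two entries lies in $J$, so both numbers lie in $[\zeta(x),M+3]$. Thus an altered column changes each count in (2) by at most 1, and only for $\zeta(x)\le t\le M+3$.

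*Step 2: compensating moves.* Put $\gamma=1/(20n)$. For $i<j$ and $0<w\le\gamma/2$, define

$$\begin{aligned}A_{ij}(w)&=\{z:\ z_i\in[0.7,0.8],\ z_i+z_j\in[0,w],\ z_k\in[2k\gamma,(2k+1)\gamma]\text{ for }k\ne i,j\},\\ B_{ij}(w)&=\{z:\ z_k\in[0.7,0.7+\gamma/2]\text{ for }k\ne j,\ z_j-z_i\in[0,w]\}.\end{aligned}$$

Both sets lie in $[-0.8,0.8]^n$ and have volume of order $w$. On $A_{ij}(w)$, all absolute pairwise sums are below 1, all absolute pairwise differences are at least $\gamma$, and $|z_i-z_j|>1.3$. On $B_{ij}(w)$, all pairwise sums are at least $1.4$ and all absolute pairwise differences are at most $\gamma$.

A *move* for the pair $(i,j)$ with parameters $(\sigma,w,\lambda)$ transports probability mass $\lambda$ from the uniform law on $\sigma A_{ij}(w)$ to the uniform law on $\sigma B_{ij}(w)$. Both $|x_i'+x_j'|$ at the source and $|y_i-y_j|$ at the target are uniform on $[0,\sigma w]$. We couple them to have a common value $\ell$, the *level* of the move.

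A move never decreases an absolute sum and never increases an absolute difference, for any pair. For its own pair and every $t\in[\ell,1.3\sigma]$, it raises the first count in (2) by 1 and lowers the second by 1. For each pair, we use three kinds of moves.

| Kind | $\sigma$ | $w$ | $\lambda$ |
|---|---|---|---|
| 1 | $1$ | $\delta$ | $KC_0\eta^2\delta^2$ |
| 2 | $1$ | $\gamma/2$ | $KC_0\eta\delta^2$ |
| 3 | $M$ | $1/M$ | $2KC_0\eta\delta^2$ |

We check that $P'$ has enough mass for them. On the source and target sets, $Q\ge c\sigma^{-n}$, so the transported densities are at most $C(\lambda/w)Q$. In all three cases, $\lambda/w\to0$ as $\delta\to0$. Every entry of a source point has absolute value at most $0.8$ or at least $2\gamma M$, so it lies outside $J$. It satisfies $|r|\le C\delta M\to0$, and hence $P'\ge Q/2$ on the sources.

So, for small $\delta$, the source densities add up to at most $P'$. Given $x'$, we select at most one move, each with probability equal to its source density at $x'$ divided by $P'(x')$. If none is selected, we put $y=x'$. A column altered in Step 1 has an entry in $J$, so it is never moved.

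Let $R$ be the density of $y$. In the norm $(\int(\cdot)^2/Q)^{1/2}$, a move changes the density by at most $C\lambda/\sqrt w$. For the three kinds, this has order $\eta^2\delta^{3/2}=\delta^2$, $\eta\delta^2$ and $\eta^{1/2}\delta^2$, respectively. Together with (11), this gives

$$\chi^2(R,Q)\le C\delta^4.\tag{13}$$

*Step 3: domination.* Fix a pair $(i,j)$. Let $U_q$ be the value of $\zeta$ for the $q$-th column if it was altered in Step 1, and $\infty$ otherwise. Let $V_q$ be the level of its move if it received a move of kind 1 or 2 for this pair, and $\infty$ otherwise. By (12),

$$\Pr(V_q\le t)=KC_0\{\eta^2\delta^2\min(t/\delta,1)+\eta\delta^2\min(2t/\gamma,1)\}\ge K\Pr(U_q\le t).$$

By Lemma 4, except with probability $1/K$, these moves compensate for Step 1 at all $t\le1$.

Apply the lemma again, with $U_q=0$ for the altered columns, $V_q=0$ for the columns with a move of kind 3 for this pair, and all other values infinite. Except with probability $1/K$, there are at least as many such moves as altered columns. Their levels are at most 1, so they compensate at all $t\in[1,1.3M]$. This interval contains $[1,M+3]$, and Step 1 has no effect at larger $t$.

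Taking a union over the pairs, the original data $\mathbf x\sim P^d$ and the final data $\mathbf y\sim R^d$ satisfy $\mathbf x\preceq\mathbf y$ with probability at least $1-n^2/K=1-\varepsilon/2$.

*Step 4: conclusion.* A monotone test $\Psi$ is unchanged when a column is negated. So its power at each $\boldsymbol\theta\in\{-\delta,\delta\}^d$ equals $E_{P^d}\Psi$. By Step 3, (7) and (13),

$$E_{P^d}\Psi\le E_{R^d}\Psi+\varepsilon/2\le\alpha+\{\exp(Cd\delta^4)-1\}^{1/2}+\varepsilon/2.$$

Take $\delta=c_1d^{-1/4}$ with $c_1=c_1(n,\varepsilon)$ small. The right side is then at most $\alpha+\varepsilon$, and (9) gives $\tau\ge cd^{-5/16}$. $\square$

**Lemma 5.** *Let $f\in\mathcal L$, $\delta\ge0$, $0<b\le1$ and $p=\int_0^\delta f$. Put $\kappa_b=e^{-|Y_1-Y_2|/(bs)}-e^{-(Y_1+Y_2)/(bs)}$. Then*

$$E(\varrho\kappa_1)\ge cp^2,\qquad E(\varrho\kappa_b)\ge c\min(1,b/p)\tau^2,\qquad E\{(1-\varrho)\kappa_b^2\}\le Cb.$$

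**Proof:** The last expectation equals $2E(\kappa_b^2;X_1X_2<0)$, which is continuous in $\delta$, and the first two claims are trivial for $\delta=0$. So we may assume that $\delta>0$ and rescale to $\delta=1$.

The function $\bar F(t)=\int_t^\infty f$ is log-concave, and $\bar F(1)/\bar F(0)=1-2p$. Hence $\pi_j\ge2p\bar F(j)$ for all $j$. It follows that

$$EY\le1+2\sum_{j\ge0}\bar F(j)\le1+\frac1{2p}\le\frac1p.$$

Put $N=\lceil1/(4p)\rceil$ and $I=[N,32N]$. Then $\Pr(Y\ge N)\ge\bar F(N-1)\ge1/2-(N-1)p\ge1/4$, and $\pi_{N-1}\ge p/2$. Markov's inequality and (8) give

$$\Pr(Y\in I)\ge\frac18,\qquad2\int_Iu\ge\frac p2-\frac1{32N}\ge\frac p4.$$

If all the $Y_k$ lie in $I$, so does $s$, and $\kappa_1\ge e^{-31}(1-e^{-1/16})$. This proves the first claim.

For the second, note that the sequence $(\pi_j)$ is log-concave. So $\Delta_j/\pi_j$ is nondecreasing as long as $\pi_j>0$. With $\beta=\Delta_{N-1}/\pi_{N-1}$, we get

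$$\sum_{j<N-1}\Delta_j^2\le\beta p\sum_j\Delta_j=\beta p^2,\qquad\sum_{j\ge N-1}\Delta_j^2\ge\beta\sum_{j\ge N-1}\pi_j\Delta_j\ge\frac{\beta\pi_{N-1}^2}2\ge\frac{\beta p^2}8.$$

Thus $\sum_{j\ge N-1}\Delta_j^2\ge\|\Delta\|^2/9\ge c\tau^2$ by Lemma 3.

Divide each interval $[j,j+1]$, $j\ge N$, into $k=\lceil4p/b\rceil$ equal parts. Suppose that $Y_1$ and $Y_2$ lie in the same part and $Y_3,\ldots,Y_n\in I$. Then $N\le s\le32j$ and $|Y_1-Y_2|\le bN\le bs$, so $\kappa_b\ge e^{-1}(1-e^{-1/16})$. By (8) and the Cauchy–Schwarz inequality,

$$E(\varrho\kappa_b)\ge\frac ck\sum_{j\ge N}\Big(2\int_j^{j+1}u\Big)^2\ge\frac ck\sum_{j\ge N-1}\Delta_j^2\ge c\min(1,b/p)\tau^2.$$

For the third claim, put $D=|Y_1-Y_2|$ and $Y^*=\max(Y_2,\ldots,Y_n)$. Since $s\le2\max(Y^*,D)$, we have $\kappa_b^2\le e^{-D/(bY^*)}+e^{-1/b}$. On $\{X_1<0\}$, the variable $Y_1$ has density $f(y+1)\le p$. Integrating first in $Y_1$,

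$$E(\kappa_b^2;X_1<0)\le2pb\,EY^*+e^{-1/b}\le(2n+1)b.$$

The same bound holds on $\{X_2<0\}$. $\square$

**Proof of Theorem 3:** (a) Here $\kappa=\kappa_1+b^{-1/2}\kappa_b\le2\sqrt d$. By Lemma 5, $E\{(1-\varrho)\kappa^2\}\le C$ for each column, and $\mu=\sum_qE(\varrho\kappa)$ is at least $c$ times the left side of (3). Lemma 2 with $\kappa'=\kappa$ gives

$$\Pr(W_{12}\le0)\le2\sqrt d/\mu+Cd/\mu^2,$$

so (3) is sufficient.

Now let $b=d^{-1/4}$ and $\tau_q\ge Kd^{-5/16}$ with $K\ge1$. With $z=p_q/b$, the $q$-th term in (3) is at least $d^{-1/2}\{z^2+K^2\min(1,1/z)\}$. Considering $z\ge K^{2/3}$ and $z<K^{2/3}$ separately, this is at least $K^{4/3}d^{-1/2}$. Hence (3) holds for large $K$.

(b) Here $\kappa=\log\{(Y_1+Y_2)/|Y_1-Y_2|\}$. Take $\kappa'=\min(\kappa,1)$. If $\delta=1$ and $Y_1,Y_2\in[j,j+1]$ with $j\ge1$, then $\kappa'\ge\log2$. So (8) and Lemma 3 give $E(\varrho\kappa')\ge c\tau^2$, which also holds trivially for $\delta=0$. For all $\delta\ge0$ and $y>0$, unimodality gives $f(y+\delta)\le1/(2y)$. Therefore

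$$E\{(1-\varrho)\kappa^2\}=4\int_0^\infty\!\!\int_0^\infty\log^2\!\Big(\frac{x+y}{|x-y|}\Big)f(x-\delta)f(y+\delta)\,dy\,dx\le2\int_0^\infty\log^2\!\Big(\frac{1+t}{|1-t|}\Big)\frac{dt}t<\infty.$$

Lemma 2 now yields $\Pr(W_{12}\le0)\le Cd/(\sum_q\tau_q^2)^2$. $\square$

Let $\bar P$ and $\bar Q$ be the laws of $x/\|x\|$ under $P$ and $Q$. The next lemma is the Hunt–Stein argument (see Lehmann and Romano (2005)) in our setting.

**Lemma 6.** *If $\mathrm{TV}(\bar P^d,\bar Q^d)<\varepsilon$, every level $\alpha$ test has power at most $\alpha+\varepsilon$ under some law (4).*

**Proof:** Multiply the columns by independent copies of $e^V$, where $V$ is uniform on $[-L,L]$. This turns $P^d$ into a mixture of sampling laws of the form (4), and $Q^d$ into a mixture of null laws. Under either $P$ or $Q$, the total variation distance between the laws of $e^Vx$ and $e^Vx/\|x\|$ is at most $E\min\{1,|\log\|x\||/(2L)\}$. This tends to 0 as $L\to\infty$. So the average power is at most $\alpha+\mathrm{TV}(\bar P^d,\bar Q^d)+o(1)$. $\square$

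**Lemma 7.** *Let $f\in\mathcal U$ be supported on $[-1,1]$ and bounded by $A$. Suppose that on $[-3/4,3/4]$ it is $A$-Lipschitz and at least $1/A$. If $0<\delta\le1/4$, then $\chi^2(\bar P,\bar Q)\le C\|u\|_{4/3}^4$, where $C$ depends only on $n$ and $A$.*

**Proof:** On the unit sphere, $\bar Q$ has density $\int_0^\infty Q(t\omega)t^{n-1}dt\ge c$, because $m\ge1/A$ on $[-1/2,1/2]$. Both $u$ and $m$ vanish outside $[-2,2]$. So (6) gives

$$|\bar P-\bar Q|(\omega)\le C\sum_{i<j}\int_0^{2\sqrt n}|u(t\omega_i)u(t\omega_j)|\,dt.$$

We have $|u(x)|\le A\delta+v(|x|)$, where $v=u1_{[1/2,2]}$ and $\|v\|_1\le A\delta$. In the range of integration, $v(t|\omega_i|)$ vanishes unless $|\omega_i|\ge1/(4\sqrt n)$. Changing variables in each term that contains $v$, we get

$$|\bar P-\bar Q|(\omega)\le C\delta^2+C\sum_{i<j}\Gamma(|\omega_j/\omega_i|),\qquad\Gamma(\lambda)=\int v(x)v(\lambda x)\,dx.$$

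Under the uniform law on the sphere, $\omega_j/\omega_i$ is a Cauchy variable and has a bounded density. Also, $\Gamma$ vanishes outside $[1/4,4]$. With $\tilde v(z)=v(e^z)$, we have $\Gamma(e^l)\le2\int\tilde v(z)\tilde v(z+l)\,dz$. Young's convolution inequality therefore gives $\|\Gamma\|_2\le C\|\tilde v\|_{4/3}^2\le C\|u\|_{4/3}^2$.

Hence $\chi^2(\bar P,\bar Q)\le C(\delta^4+\|u\|_{4/3}^4)$. The first term is absorbed by the second, since $2\delta/A\le\|u\|_1\le C\|u\|_{4/3}$. $\square$

**Proof of Theorem 4:** (a) Let $\delta=c_1d^{-1/4}$, $\eta=\delta^{1/4}$ and

$$f(x)=\frac{1+\eta-|x|}{1+2\eta}\,1\{|x|\le1\}.$$

This density is concave on its support, so $f\in\mathcal L$, and it satisfies the conditions of Lemma 7 with $A=12$. On $(1-\delta,1+\delta)$ we have $u=m\ge\eta/6$. Thus $\tau\ge c\eta\delta=c\delta^{5/4}$.

On the other hand, $|u(x)|\le\delta+\eta1\{\big||x|-1\big|\le\delta\}$. So $\|u\|_{4/3}\le C(\delta+\eta\delta^{3/4})\le C\delta$, and $d\chi^2(\bar P,\bar Q)\le Cc_1^4$. For small $c_1$, the result follows from (7) and Lemma 6.

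(b) Let $\delta=1$, $w=c_1d^{-1/4}\le1/2$ and $B=d^2$. For $k\ge0$, let $g_k$ be the uniform density on $[-2B^k,2B^k]$. Put

$$g=\sum_{k\ge1}2^{-k}g_k,\qquad f=\frac w2\,1_{[-1,1]}+(1-w)g.$$

For large $d$, we have $|u|=w/4$ and $m\le w/2$ almost everywhere on $[-2,2]$. Hence $\tau\ge w/2$.

In the definitions of $P$ and $Q$, replace $g(\cdot\pm1)$ by $g$. This changes each of $P^d$ and $Q^d$ by at most $nd/B\to0$ in total variation. After the replacement, (6) holds with $|u|=wg_0$ and $m=wg_0+(1-w)g$.

Multiplying a variable by $B$ turns $g_k$ into $g_{k+1}$. So it turns $g_0$ into a density bounded by $4m$, and $m$ into a density bounded by $2m$. Consequently, the map $x\mapsto Bx$ sends the measure on the right side of (6) to a measure bounded by $Cw^2Q$. This map preserves directions, so $|\bar P-\bar Q|\le Cw^2\bar Q$. Thus $d\chi^2(\bar P,\bar Q)\le Cc_1^4$, and we conclude as in (a). $\square$

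**Proof of Theorem 5:** Put $z=1-|x|$. For $z\ge2\delta$, we have $|u|\le C\delta z^{a-1}$ and $m\ge cz^a$. For $|z|\le2\delta$, we have $|u|\le m\le C\delta^a$. On $\{|z|<\delta\}$, we have $|u|=m$, and this set has $m$-mass at least $c\delta^{1+a}$. Since $a<1$, integration gives $\tau\asymp\delta^{1+a}$, which proves (a).

The same bounds give

$$\|u\|_{4/3}^{4/3}\le C\delta^{1+4a/3}+C\delta^{4/3}\int_{2\delta}^1z^{4(a-1)/3}dz\le C\delta^{\nu/3},$$

where we used $a\ne1/4$. By Lemma 7, $\chi^2(\bar P,\bar Q)\le C\delta^\nu$. The lower bound in (b) follows from (7) and Lemma 6.

For the upper bound, note that $f\in\mathcal L$ and $p_q\asymp\delta$. Write $\delta=Kb$ with $K\ge1$. If $a>1/4$, then $p_q^2\ge cK^2d^{-1/2}$. If $a<1/4$, then

$$b^{-1/2}\min(1,b/p_q)\tau_q^2\ge cKb^{(3+4a)/2}=cKd^{-1/2}.$$

In both cases, (3) holds when $K$ is large. $\square$

## References

Bhatt, A., Nazer, B., Ordentlich, O. and Polyanskiy, Y. (2021) Information-distilling quantizers. *IEEE Trans. Inform. Theory*, **67**, 2472–2487.

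Chakraborty, S. and Zhang, X. (2021) A new framework for distance and kernel-based metrics in high dimensions. *Electron. J. Statist.*, **15**, 5455–5522.

Chen, S. X. and Qin, Y. L. (2010) A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, **38**, 808–835.

Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024) Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. 37th Conference on Learning Theory*.

Lehmann, E. L. and Romano, J. P. (2005) *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

Li, J. (2022) Finite sample $t$-tests for high-dimensional means. arXiv:2203.08786.

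Neyman, J. and Scott, E. L. (1948) Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

Pensia, A., Jog, V. and Loh, P.-L. (2024) Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory*, **70**, 389–414.

Saha, E., Sarkar, S. and Ghosh, A. K. (2016) On some high dimensional one-sample tests based on functions of interpoint distances. Manuscript, Indian Statistical Institute, Kolkata.

Wang, L., Peng, B. and Li, R. (2015) A high-dimensional nonparametric multivariate test for mean vector. *J. Amer. Statist. Assoc.*, **110**, 1658–1669.

Wang, Q. and Gao, C. (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Zhu, C. and Shao, X. (2021) Interpoint distance based two sample tests in high dimension. *Bernoulli*, **27**, 1189–1211.
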